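# How Many Trees Admit an Optimal Assignment?

Claude

*Autonomous unpublished manuscript*

The dual of a nondegenerate $n$ by $n$ assignment problem has $B_n=\binom{2n-2}{n-1}$ feasible bases, or "trees." This paper asks how many of them can contain the optimal assignment. The number is even when $n$ is even. Subject to this, and for large $n$, it can be any integer from about $n^{3/2}$ ($n$ even) or $\sqrt2\,n^{3/2}$ ($n$ odd) up to $B_n-O(5^{n/2})$. The lower limit is asymptotically exact, and the margin at the top is exact to within a constant factor.

*"Where, one step broken, the great scale's destroy'd."*

A. POPE (1733).

A DUAL method for the assignment problem may stop at any tree that contains an optimal assignment. How many such trees can there be? Balinski [1985] ends his account of signature methods by noting that there are always at least $n$. He displays 3 by 3 problems having three, four and six, and suggests that the number is hardly constrained at all. The *total* number of trees, by contrast, is $B_n$ for every nondegenerate problem (Balinski and Russakoff [1984]).

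For nondegenerate problems his impression is correct in a strong sense. Call an integer *admissible* if it is a multiple of $\eta_n$, where $\eta_n=2$ for even $n$ and $\eta_n=1$ for odd $n$. Put $\gamma_n=1$ for even $n$ and $\gamma_n=\sqrt2$ for odd $n$. Only admissible integers occur, and for large $n$ every one of them between

$$\gamma_n n^{3/2}+O(n^{5/4})\qquad\text{and}\qquad B_n-O(5^{n/2})$$

does occur. Both ends are real obstacles, and the top has an unexpected arithmetic structure. For $n\ge3$ the second largest value is exactly $B_n-2^{n-3}$. If $n$ is also odd, the largest odd value is exactly $B_n-5^{(n-3)/2}$.

The trees in question are the vertices of a simple *alcoved polytope* of type A (Lam and Postnikov [2007]), also called a *polytrope* (Joswig and Kulas [2010]). Every such polytope arises, so the results describe their vertex numbers as well. The extreme values $n$ and $B_n$ are known. So is the fact that all simple polytropes with the full number of facets have the same face numbers (Lam and Postnikov [2020]; see Gordon and Petrov [2017] for symmetric data). Tran [2017] enumerates combinatorial types in low dimensions. I know of no earlier description, for general $n$, of the values between the extremes.

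The closest result concerns *arbitrary* simple polytopes of dimension $n-1$. Björner and Linusson [1999], improving on Lee and Prabhu, showed that the largest admissible integer that is not a vertex number is asymptotic to $\gamma_n n^{3/2}$. Their existence proof uses the $g$-theorem, which does not supply polytropes. We shall see that polytropes alone reach the same threshold, and then leave no further gap until they are within $O(5^{n/2})$ of their maximum. Similar questions have been raised for primal transportation polytopes (De Loera and Kim [2013]) and for sections of cubes (De Loera et al. [2024]).

The $g$-theorem is used once, for the gap at the bottom. Everything else rests on linear programming duality and elementary facts about flows and matchings.

## 1. TREES, NETWORKS AND WALLS

A matrix $\mathbf c$ determines the dual polyhedron $\{\mathbf u,\mathbf v;\ u_i+v_j\le c_{ij}\}$. An edge $(i,j)$ is *tight* at a point if its inequality is an equation there, and $\mathbf c$ is *nondegenerate* if the tight edges never contain a cycle. A *tree* is a spanning tree that is tight at some point. A nondegenerate $\mathbf c$ has a unique optimal assignment. Let $\nu(\mathbf c)$ be the number of trees containing it. An integer is *attainable* for $n$ if it is $\nu(\mathbf c)$ for some nondegenerate $n$ by $n$ matrix.

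Number the columns so that the optimal assignment is the diagonal, and put $w_{ij}=c_{ij}-c_{jj}$. The trees containing the diagonal correspond to the vertices of

$$P(\mathbf w)=\{\mathbf x;\ x_i-x_j\le w_{ij}\},$$

where points differing by a constant vector are identified.

More generally, a *network* is a strongly connected directed graph on $n$ nodes with arc lengths $\mathbf w$ in which every directed cycle has positive length. It is *nondegenerate* if the arcs tight at any point of $P(\mathbf w)$ form a forest. Then $P(\mathbf w)$ is a simple polytope of dimension $n-1$. Write $\nu(\mathbf w)$ for its number of vertices. Inserting very long arcs, or perturbing the lengths slightly, changes nothing. Taking $c_{ii}=0$ and $c_{ij}=w_{ij}$ therefore shows that $\nu(\mathbf w)$ is attainable.

A cycle, traversed without regard to the directions of its arcs, has forward and backward arcs. Its *signed length* is the length of the former minus that of the latter. When the lengths are varied, a moment at which a signed length vanishes is a *wall*. We always perturb first, so that cycles reach zero one at a time. The effect of a wall is a standard flip (see McMullen [1993]).

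**LEMMA 1.** *At a wall, let the vanishing cycle $Z$ have $p$ forward and $q$ backward arcs. Let $F$ be the face on which $Z$ is tight, and $\nu(F)$ its number of vertices (possibly $0$). Where the signed length is positive, each vertex of $F$ becomes $p$ vertices, obtained by slackening one forward arc. Where it is negative, each becomes $q$ vertices, obtained by slackening one backward arc. Thus $\nu$ changes by $(p-q)\nu(F)$ as the signed length becomes positive.*

*Proof.* The tight arcs at a vertex of $F$ form a connected graph whose only cycle is $Z$. The forward slacks minus the backward slacks add up to the signed length. This determines which arcs of $Z$ may be dropped. The remaining vertices are simple and persist. ∎

If $F$ is nonempty, it is the polytope of the nondegenerate network obtained by contracting $Z$ to one node.

## 2. WHAT CANNOT HAPPEN

A *matching* in a network is a set of arcs with no common nodes. The power of 2 dividing $\nu$ is tied to the size of tight matchings.

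**LEMMA 2.** *Let $z$ be a node of a nondegenerate network. If $2^{s+1}$ does not divide $\nu(\mathbf w)$, then some point of $P(\mathbf w)$ has a tight matching that avoids $z$ and misses at most $s$ other nodes.*

*Proof.* Use induction on $n$. If $s\ge n-1$, take the empty matching. Otherwise insert all missing arcs, and translate the polytope so that all lengths are positive. Decrease the lengths of the arcs at $z$ until they are tiny. The polytope shrinks and ends as a box, with $2^{n-1}$ vertices. So at some wall the change $(p-q)\nu(F)$ is not divisible by $2^{s+1}$.

Put $\varepsilon=0$ if $p-q$ is odd and $\varepsilon=1$ if it is even. Then $s\ge\varepsilon$, and $2^{s-\varepsilon+1}$ does not divide $\nu(F)$. The cycle $Z$ passes through $z$, and the path $Z-z$ has a matching that misses $\varepsilon$ of its $p+q-1$ nodes. By induction, applied to the contracted node, some point of $F$ has a tight matching outside $Z$ that misses at most $s-\varepsilon$ nodes outside $Z$. The union of the two matchings is as required, because $F\subset P(\mathbf w)$ and its arcs have kept their lengths. ∎

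Next we express $\nu$ as an integral. For $\mathbf b$ with $\sum b_v=0$, let $\mathbf y(\mathbf b)\ge0$ be the cheapest flow with net outflow $b_v$ at each node $v$. It is unique by nondegeneracy. Put $\ell(\mathbf b)=\sum y_{ij}(\mathbf b)$ and $|\mathbf b|=\sum b_v^+$. The normal cones of the vertices cover the space of $\mathbf b$'s without overlap. On the cone of a vertex, $\mathbf b\mapsto\mathbf y$ is a unimodular map onto the nonnegative flows on its tree. Hence, with any $n-1$ of the $b_v$ as coordinates,

$$\nu(\mathbf w)=\int e^{-\ell(\mathbf b)}\,d\mathbf b,\qquad \int e^{-|\mathbf b|}\,d\mathbf b=\sum_k\binom nk\binom{n-2}{k-1}=B_n. \tag{1}$$

The second formula sorts the $\mathbf b$'s by their number $k$ of positive coordinates. Always $\ell(\mathbf b)\ge|\mathbf b|$, and the difference is the total flow that passes *through* nodes. Call $\Delta=B_n-\nu$ the *deficiency*.

**LEMMA 3.** *Suppose that at some point of a nondegenerate $P(\mathbf w)$ the arcs $(i,z)$ and $(z,j)$ are tight, together with a matching $\mu$ of $k$ arcs on the other $n-3$ nodes. Then $\Delta\ge5^k2^{n-3-2k}$.*

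*Proof.* First note that

$$|y_e(\mathbf b)-y_e(\mathbf b')|\le|\mathbf b-\mathbf b'|\quad\text{for every arc }e. \tag{2}$$

Indeed, decompose $\mathbf y(\mathbf b)-\mathbf y(\mathbf b')$ into paths and cycles that conform to it in sign. A cycle could be added to one flow and subtracted from the other, contradicting unique optimality. The paths have total value $|\mathbf b-\mathbf b'|$.

Let $U$ be the set of the other $n-3$ nodes, and fix $b_v$ for $v\in U$. For $(a,a')\in\mu$ put $f_{aa'}=\min(b_a^+,b_{a'}^-)$, and let

$$\Phi=\sum f_{aa'},\qquad R=\sum_Ub_v^+-\Phi,\qquad R'=\sum_Ub_v^--\Phi,\qquad M=\max(R,R').$$

Consider only those $\mathbf b$ with $b_i=R'+\sigma$ and $b_j=-R-\tau$, where $\sigma,\tau>0$. For them $|\mathbf b|=\Phi+R+R'+\max(\sigma,\tau)$.

Send $f_{aa'}$ along each arc of $\mu$, $M+\sigma$ along $(i,z)$, and $M+\tau$ along $(z,j)$. This flow uses tight arcs, so it is optimal for its own outflow vector $\mathbf b'$. The positive part of $\mathbf b-\mathbf b'$ amounts to $R$ on $U$, $M-R$ at $j$, and zero at $i$ and $z$. By (2), $y_{iz}(\mathbf b)\ge\sigma$ and $y_{zj}(\mathbf b)\ge\tau$. Therefore $\ell(\mathbf b)\ge|\mathbf b|+\min(\sigma,\tau)$, and (1) gives

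$$\Delta\ \ge\ \int_{\mathbb R^U} e^{-\Phi-R-R'}\ \cdot\ \int_0^\infty\!\!\int_0^\infty\big(e^{-\max(\sigma,\tau)}-e^{-\sigma-\tau}\big)\,d\sigma\,d\tau .$$

The second factor is $2-1=1$. Since $\Phi+R+R'=\sum_U|b_v|-\Phi$, the first factor splits into a product. A node missed by $\mu$ contributes 2. An arc of $\mu$ contributes 2 from the quadrant $b_a>0>b_{a'}$ and 1 from each other quadrant, so 5 in all. ∎

**THEOREM 1.** *Let $\mathbf c$ be nondegenerate, $n\ge3$, and $\Delta=B_n-\nu(\mathbf c)$.*

*(i) $\nu(\mathbf c)$ is admissible.*

*(ii) If $\Delta>0$, then $\Delta\ge2^{n-3}$. If $0\le s\le n-3$ and $2^{s+1}$ does not divide $\Delta$, then $\Delta\ge2^s5^{(n-3-s)/2}$.*

*(iii) For large $n$, some admissible integer of size $\gamma_n n^{3/2}+O(n)$ is not attainable.*

*Proof.* (i) The graph of $P(\mathbf w)$ is regular of degree $n-1$.

(ii) Add $t$ to every length, and let $t$ increase from 0. For large $t$ no directed path of two arcs is tight, so $\nu=B_n$ by (1). Orient the cycle at each wall so that $p>q$. Its signed length is then increasing, so $\nu$ never decreases.

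Take any $s$ such that $2^{s+1}$ does not divide $\Delta$. At some wall $2^{s+1}$ does not divide $(p-q)\nu(F)$. Define $\varepsilon$ as in Lemma 2. Since $p>q$, the cycle $Z$ has two consecutive forward arcs $(i,z),(z,j)$. Its other $p+q-3$ nodes have a matching in $Z$ that misses $\varepsilon$ of them. Lemma 2, applied to $F$, supplies a tight matching outside $Z$ that misses at most $s-\varepsilon$ nodes outside $Z$. Together they form a matching of $k\ge(n-3-s)/2$ arcs, tight with $(i,z)$ and $(z,j)$ at a vertex of $F$.

These arcs do not include all of $Z$. By Lemma 1 they remain simultaneously tight on at least one side of the wall. The deficiency there is at most $\Delta$, so Lemma 3 gives $\Delta\ge2^{n-3}(5/4)^k$. Both assertions follow.

(iii) This is the argument of Björner and Linusson. By the $g$-theorem (Stanley [1980]), a simple polytope of dimension $n-1$ has $\sum_{0\le i<n/2}g_i(n-2i)$ vertices. Here the $g_i$ are nonnegative integers, $g_0=1$, and $g_i=0$ implies $g_{i+1}=0$. Put $t=\sum_{i\ge1}g_i$. Then $\nu\le n+t(n-2)$, and the difference is even. If $t\ge t_0$, then

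$$\nu\ge n+\sum_{j=1}^{t_0}(n-2j)=n+t_0(n-2)-t_0(t_0-1).$$

Take the largest $t_0$ with $t_0(t_0-1)<\gamma_n^2(n-2)-2$. The admissible integer $n+(t_0-\gamma_n^2)(n-2)+2$ is too small for $t\ge t_0$ and too large for $t\le t_0-\gamma_n^2$. When $n$ is odd, it has the wrong parity for $t=t_0-1$. ∎

## 3. COUNTING BY PAIRS

We need networks whose vertices can be counted exactly. A *gain matrix* on $d$ labels has a real entry $g_{ij}$ for each $i\ne j$. A *pair* $(I,J)$ consists of two disjoint sets of labels of equal size, and its *weight* is $2^{d-|I|-|J|}$. Thus each absent label contributes a factor 2. The total weight of all pairs is the constant term of $(2+x+1/x)^d$, namely $B_{d+1}$.

A *best matching* of a pair is a matching from $I$ to $J$, of any size, with the greatest total gain. Call $\mathbf g$ *nondegenerate* if no pair has both a perfect and an imperfect best matching. A pair is then *good* if its best matchings are perfect, and *bad* otherwise. The empty pair is good. By duality, $(I,J)$ is good if and only if some $\boldsymbol\xi\ge0$ satisfies $\xi_i+\xi_j\ge g_{ij}$ on $I\times J$, with equality on a perfect matching.

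Let $N(\mathbf g)$ be the total weight of the good pairs. Small perturbations do not change it. Write $\mathbf g-\sigma$ for the result of subtracting $\sigma$ from every entry.

The next lemma is a weighted relative of the formulas of Ohsugi and Tsuchiya [2020, 2021], which express the volume of the symmetric edge polytope of a suspension through perfectly matchable sets.

**LEMMA 4.** *If $\mathbf g$ is nondegenerate, then $N(\mathbf g)$ is attainable for $n=d+1$.*

*Proof.* Perturb $\mathbf g$ into general position. Adjoin a node $z$ and put $x_z=0$. Give $(i,z)$ and $(z,i)$ a large length $H_i$, and give $(i,j)$ the length $H_i+H_j-g_{ij}$. Then $|x_i|\le H_i$, and $(i,j)$ can be tight only when $x_i$ is near $H_i$ and $x_j$ is near $-H_j$. Put $\xi_i=H_i-|x_i|$. The vertices whose positive coordinates form a set $S$ are the vertices of

$$Q(\mathbf g)=\{\boldsymbol\xi\ge0;\ \xi_i+\xi_j\ge g_{ij}\text{ for }i\in S,\ j\notin S\}.$$

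The weight of a pair is the number of sets $S$ with $I\subset S$ and $J\cap S=\emptyset$. So it suffices to show, for each $S$, that $Q(\mathbf g)$ has as many vertices as there are good pairs of this kind.

Use induction on $d$. Replace $\mathbf g$ by $\mathbf g-\sigma$, and lower $\sigma$ from a large value to 0. Both numbers begin at 1. Either can change only at a wall of the following kind: a path $Z$ alternates between $S$ and its complement, has one end in each, and can be made tight with $\xi=0$ at both ends. Together with $z$ it forms a cycle with $p-q=1$ and increasing signed length. So the number of vertices rises by $\nu(F)$.

The values of $\boldsymbol\xi$ on $Z$ are determined. If they violate a constraint among the labels of $Z$, then $F$ is empty and no pair changes. Otherwise they impose lower bounds $\xi_i\ge\xi_i^0\ge0$ on the other labels, and $F$ is a translate of $Q(\mathbf g')$, where $g'_{ij}=g_{ij}-\sigma-\xi^0_i-\xi^0_j$.

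A pair changes, necessarily from bad to good, exactly when at the wall it has two best matchings, one of them perfect, whose symmetric difference is $Z$. By duality, this says that it consists of the labels of $Z$ together with a good pair for $\mathbf g'$. By induction there are $\nu(F)$ such pairs. ∎

Two extensions will be needed. The first adds many nodes but multiplies the count by little.

**LEMMA 5.** *Let $\theta>0$ and $p\ge2$, and let $\mathbf g$ and $\mathbf g-\theta$ be nondegenerate. Then*

$$(p+1)N(\mathbf g)+(p-1)\big(N(\mathbf g-\theta)-2^d\big)$$

*is attainable for $n=d+p+1$.*

*Proof.* In the network of Lemma 4 take the $H_i$ distinct. Replace $z$ by a directed path $z_0,z_1,\dots,z_p$ of arcs of length 0. The arcs that entered $z$ now enter $z_0$, and those that left $z$ now leave $z_p$. Add an arc $(z_1,z_0)$ of length $\theta$. The slacks on the path range over $Y=[0,\theta]\times[0,\infty)^{p-1}$. Call their sum $\sigma$ the *height*.

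The other constraints define a polyhedron $X$ in the variables $(\mathbf x,\sigma)$. Its section at height $\sigma$ is the polytope of Lemma 4 for $\mathbf g-\sigma$, which becomes a box once $\sigma$ exceeds all gains. At the top, $\sigma=2\min H_i$, the polyhedron $X$ has $2^{d-1}$ vertices. Its other vertices of positive height are those of the faces $F$ in the preceding proof. So $N(\mathbf g-\sigma)-2^d+2^{d-1}$ vertices of $X$ lie above a generic height $\sigma\ge0$ that is below the top.

The new polytope is the section of $X\times Y$ on which the two heights agree. Each of its vertices combines a vertex of one factor with an edge of the other that crosses the same height. Now $Y$ has two vertices, at heights 0 and $\theta$. It has $p$ edges at each height in $(0,\theta)$, and $2(p-1)$ edges at each greater height. With $N=N(\mathbf g)$ and $N'=N(\mathbf g-\theta)$, the count is

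$$N+N'+p(N-N')+2(p-1)(N'-2^{d-1}),$$

as asserted. ∎

The second extension turns counts into deficiencies and adds them up.

**LEMMA 6.** *Let $\mathbf g^1,\dots,\mathbf g^K$ be nondegenerate gain matrices on the same $d$ labels that differ only by constants added to rows and columns. Choose $\kappa_1,\dots,\kappa_K\in\{4,5\}$. Then*

$$B_n-\sum_k\kappa_k^{K-1}N(\mathbf g^k)$$

*is attainable for $n=d+2K+1$.*

*Proof.* Write $g^k_{ij}=g_{ij}-r_i^k-s_j^k$. After a shift, all the $g_{ij},r^k_i,s^k_j$ lie in some interval $[1,H]$. Adjoin labels $a_k,b_k$ for each $k$, and extend $\mathbf g$ to $\mathbf G$ as follows:

- $G(i,b_k)=r_i^k$, $G(a_k,j)=s_j^k$ and $G(i,a_k)=G(b_k,j)=1$, for old labels $i,j$;
- $G(a_k,b_k)=-1$ and $G(b_k,a_k)=9H$;
- entries between new labels with different subscripts are $4H$, except that $G(a_k,a_l)=6H$ when $\kappa_k=4$.

On the labels other than $a_k,b_k$, define

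$$G^k(x,y)=G(x,y)-G(x,b_k)-G(a_k,y).$$

This equals $\mathbf g^k$ on the old labels. All its other entries are negative, except that $G^k(b_l,a_l)>0$ for every $l\ne k$ when $\kappa_k=5$. The labels $a_l,b_l$ therefore contribute a factor 4 by being absent, plus 1 when they can be matched to each other. Hence $N(\mathbf G^k)=\kappa_k^{K-1}N(\mathbf g^k)$.

Perturb $\mathbf G$ into general position, which does not change these numbers. Its only negative entries are the $(a_k,b_k)$. So the best matching of a bad pair leaves uncovered exactly $a_k\in I$ and $b_k\in J$, for a single $k$. This happens if and only if there is a dual solution with $\xi_{a_k}=\xi_{b_k}=0$ that is tight on a perfect matching of the rest. Subtracting $G(x,b_k)$ from $\xi_x$ for $x\in I$, and $G(a_k,y)$ from $\xi_y$ for $y\in J$, shows that this is equivalent to $(I-a_k,J-b_k)$ being good for $\mathbf G^k$. The two pairs have the same weight. So the bad pairs have total weight $\sum_kN(\mathbf G^k)$, and Lemma 4 applies. ∎

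**THEOREM 2.** *If $n-3=s+2k$ with $s,k\ge0$, then $2^s5^k$ is the least deficiency of a nondegenerate $n$ by $n$ problem that is not divisible by $2^{s+1}$. In particular, the second largest attainable integer is $B_n-2^{n-3}$, and for odd $n$ the largest odd one is $B_n-5^{(n-3)/2}$.*

*Proof.* Take $K=1$ in Lemma 6, with a matrix that is positive on a matching of $k$ entries and negative elsewhere. It has $N=2^s5^k$. Theorem 1(ii) gives the opposite inequalities. ∎

### Example

Take $d=2$, $g_{12}=1$, $g_{21}=-1$ and $H_1=H_2=3$. The good pairs are the empty pair, of weight 4, and $(\{1\},\{2\})$, of weight 1. Lemma 4 produces

$$\mathbf c=\begin{array}{|ccc|}0&5&3\\7&0&3\\3&3&0\end{array}$$

with five optimal trees, the one value absent from Balinski's examples. For $n=7$ there are 924 trees. The number admitting the optimal assignment can be 924 or 908 but nothing in between, and if it is odd it is at most 899.

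## 4. WHAT CAN HAPPEN

One remark is used repeatedly. Suppose that one choice produces all multiples of $\eta$ in an interval of length $l$, and that an independent choice runs through an increasing sequence of multiples of $\eta$ with steps at most $l$. Then the sums fill an interval of multiples of $\eta$ whose length is $l$ plus the span of the sequence. We say that the first choice *fills the steps* of the second.

The raw material is a matrix of Monge type (Hoffman [1963]), as in Balinski's worst case for the signature method. Number the labels $1,\dots,d$, and give each cell of a $d$ by $d$ grid a positive area. Write $\omega$ for total area, and put

$$g_{ij}=\tau-\omega([1,i]\times[1,j]),\qquad\tau>0. \tag{3}$$

For $I=\{i_1>\dots>i_k\}$ and $J=\{j_1<\dots<j_k\}$, let $\lambda(I,J)$ be the union of the rectangles $[1,i_l]\times[1,j_l]$. It is a Young diagram with corners $(i_l,j_l)$, and it determines the pair.

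**LEMMA 7.** *If $\tau$ is not the area of a diagram, then the matrix (3) is nondegenerate, and $(I,J)$ is good if and only if $\omega(\lambda(I,J))<\tau$.*

*Proof.* Exchanging two edges shows that the best way to match given rows to given columns reverses their order. So the best perfect matching is $\{(i_l,j_l)\}$. The gains decrease in both indices, so the best matching with $k-1$ edges is $\{(i_{l+1},j_l)\}$. The difference of their gains is $\tau-\omega(\lambda)$. The greatest gain is a concave function of the number of edges, so this difference decides the matter. ∎

If the diagrams have distinct areas, raising $\tau$ carries $N$ from $2^d$ to $B_{d+1}$ in steps of at most $2^d$. Call this a *sweep*. To fill its steps, we arrange for several parts of the set of diagrams to be swept independently. Put

$$e=\lfloor d/5\rfloor,\qquad E_d=2\cdot4^d(3/4)^e.$$

**LEMMA 8.** *Let $d$ be large, let $\eta=\eta_{d+1}$, and let $V$ be a multiple of $\eta$ with $E_d\le V\le B_{d+1}-E_d$. Then $V=N(\mathbf g)$ for some nondegenerate $\mathbf g$. If $d$ is even and $0\le L\le d^2$ is an integer, one may instead arrange that $N(\mathbf g-\theta)=V$ and $N(\mathbf g)=V+L$ for some $\theta>0$, both matrices being nondegenerate.*

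*Proof.* Let $\lambda_i$ be the length of row $i$ of a diagram. For any increasing functions $f,h$ vanishing at 0, the areas can be chosen so that

$$\omega(\lambda)=f(\lambda_d)+h(\lambda_1)+\rho(\lambda),\qquad\rho(\lambda)=\sum_{1<i<d}(d+1)^{i-d}\lambda_i<1.$$

The *class* $(a,b)$ consists of the pairs with $\lambda_d=a$ and $\lambda_1=b$. Within a class, $\rho$ gives the lexicographic order on $(\lambda_{d-1},\dots,\lambda_2)$. Take

$$f(a)=\begin{cases}(e+1)a,&a\le e,\\ \Lambda(a-e)+\varphi_a,&a>e,\end{cases}\qquad h(b)=\Lambda\min(b,d-e)+(b-d+e)^+,$$

and $\tau=\Lambda(d-e)+\tau_0$. Here $\Lambda$ is very large compared with the parameters $\tau_0$ and $\varphi_a$.

The terms in $\Lambda$ settle the status of every pair, with two kinds of exception. In the *main region* $a\le e$, $b\ge d-e$, the areas are distinct, and $\tau_0$ makes any desired initial segment good. In each *side class* $(e+t,d-e-t)$, $t\ge1$, the parameter $\varphi_{e+t}$ does the same, independently of the other choices.

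Outside the main region, $J$ avoids either the first $e$ labels or the last $e$ labels. The pairs outside it therefore have total weight at most $2\cdot3^e4^{d-e}=E_d$.

Put $m=\lfloor d/2\rfloor$, so that $\eta=2^{d-2m}$. A side class with $t\le d/20$ contains a pair with $m$ corners. Indeed, choose $J$ in $[e+t,d-e-t]$ containing both ends, and choose $I$ disjoint from $J$ and containing $d$.

Fix such a pair and an integer $0\le v\le m-2$, and put $r=m-1-v$. The members of the class that agree with this pair in rows $i_r,\dots,d$ are consecutive in the lexicographic order. Each has the first $r$ corners and a further corner in column $b$, so its weight is at most $\eta4^v$. Among them are the pairs obtained by deleting any subset of the corners numbered $r+1,\dots,m-1$, and these have total weight $\eta5^v$. The class can thus contribute a sequence with steps at most $\eta4^v$ and span at least $\eta5^v$.

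Let $v_0=0$ and $v_{j+1}=\min(m-2,\lfloor1.1v_j\rfloor+1)$, stopping at $m-2$. Devote four side classes to each $v_j$, which uses $O(\log d)$ classes. Since $4\cdot5^{v_j}\ge4^{v_{j+1}}$, the classes used at each stage fill the steps of the next. Together they produce an interval of length at least $5^{m-2}\ge2^d$, and so fill the steps of the main region. The resulting interval begins at or below $E_d$ and ends at or above $B_{d+1}-E_d$.

For the last assertion, take $\theta$ smaller than every gap between areas within a side class or within the main region. Write $L$ as a sum of $O(\log d)$ powers of 4. For each term $4^v$, take an unused side class. It contains a pair of weight $4^v$, obtained by deleting corners as above. Choose its $\varphi$ so that this pair has area in $(\tau-\theta,\tau)$. Apply the preceding argument to $\mathbf g-\theta$ with these classes held fixed, keeping all other areas out of $[\tau-\theta,\tau]$. ∎

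Near the top, the steps must be filled at a cost of only $O(5^{n/2})$. This is done by writing integers in base $25/16$.

**LEMMA 9.** *There are constants $C,c>0$ such that, for large $n$, $B_n-\Delta$ is attainable for every admissible $\Delta$ with $C5^{n/2}\le\Delta\le cB_n$.*

*Proof.* We apply Lemma 6 with $d=n-2K-1$. Choose $K\in\{89,90\}$ so that $m=\lfloor(d-2)/2\rfloor$ is even. Put $M=m/2$ and $\eta=\eta_n=2^{d-2-2m}$.

*The matrices.* On $d-2$ of the labels take a matrix (3) with distinct diagram areas. Choose disjoint sets $A,A'$ of $m$ of these labels. Let the *couples* $(a_u,b_u)$, $1\le u\le m$, form the unique best perfect matching from $A$ to $A'$. By strict complementary slackness, row and column constants make the entries of the couples 0 and the other entries of $A\times A'$ negative. After scaling the areas, the latter are below $-3$.

Call the two remaining labels $\alpha$ and $\beta$. Give both $(\alpha,b_u)$ and $(a_u,\beta)$ the gain $\delta_u$, where

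$$\delta_{2h}=10(M-h+1),\qquad\delta_{2h-1}=\delta_{2h}+1\qquad(1\le h\le M).$$

Give all other new entries the gain $-3$. Subtract large constants from the rows outside $A\cup\{\alpha\}$ and from the columns outside $A'\cup\{\beta\}$.

For $X\subset\{1,\dots,M\}$, define $\mathbf g^X$ as follows. Add $1/2$ to every row in $A$. For each $h\in X$, subtract 2 from row $a_{2h-1}$ and add 2 to column $b_{2h-1}$.

The only positive entries of $\mathbf g^X$ are the couples, each of gain $1/2$, and the entries $(\alpha,b_u)$ and $(a_u,\beta)$. The label $\alpha$ ranks the couples in the order $1,\dots,m$. So does $\beta$, except that the *block* $\{2h-1,2h\}$ is reversed when $h\in X$. Successive gains in either ranking differ by at least 1. Hence in the unique best matching of any pair, $\alpha$ and $\beta$ (if $\alpha\in I$, $\beta\in J$) take their favorite available partners, and the remaining complete couples are matched.

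*Their counts.* We compute $N(\mathbf g^X)/\eta$. In a good pair, a couple ranked above the choice of $\alpha$ or $\beta$, and used by neither, must be absent; it contributes 4. Any other unused couple is absent or complete, and contributes 5. The good pairs containing neither $\alpha$ nor $\beta$ give $4\cdot5^m$. Those containing exactly one give $2\sum_v4^v5^{m-v}$.

Suppose $\alpha$ takes $b_v$ and $\beta$ takes $a_{v'}$. Let $j$ be the number of other couples forced to be absent. The contribution is

$$4^j5^{m-1-j}\quad\text{if }v=v',\qquad\qquad4^{j+1}5^{m-2-j}\quad\text{if }v\ne v'.$$

Since $j\ge\max(v,v')-3$, the total is $O(5^m)$.

If $v$ and $v'$ lie in different blocks, then $j+2$ is the rank of the one in the later block, in the ranking of the label that chose it. So the sum of these terms does not depend on $X$. If $v\ne v'$ both lie in block $h$, then $j=2h-2$. The two terms with $v=v'$ in block $h$ have $j=2h-2$ and $j=2h-1$ when $h\notin X$, and both have $j=2h-1$ when $h\in X$. Consequently

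$$N(\mathbf g^X)=\eta\Big(N_0-\sum_{h\in X}16^{h-1}25^{M-h}\Big),\qquad N_0=O(5^m). \tag{4}$$

*Digits.* By adding 44 counts of the form (4), we can subtract any sum $\sum_hD_h16^{h-1}25^{M-h}$ with $0\le D_h\le44$. Put $T=25^{M-1}$. Every integer $y$ in $[43T,44T]$ is such a sum. To see this, choose $D_M,\dots,D_2$ in $\{0,\dots,24\}$ successively, making the remainder divisible by $25,25^2,\dots,T$. These terms total at most $24T\sum_{j\ge1}(16/25)^j<43T$. So the remainder is $D_1T$ with $0\le D_1\le44$.

Use 44 matrices with $\kappa=4$ and 44 with $\kappa=5$. The multipliers $4^{K-1}$ and $5^{K-1}$ are coprime constants. So for large $n$ these 88 terms of Lemma 6 produce all multiples of $\eta$ in an interval of length at least $T$, consisting of numbers that are $O(5^m)$. If $K=90$, add the fixed matrix $\mathbf g^\emptyset$.

For the last matrix, take $\kappa=4$. Use row and column constants to restore (3), with any $\tau$, on the first $d-2$ labels, and to make all entries involving $\alpha$ or $\beta$ negative. Its count sweeps from $2^d$ to $4B_{d-1}$ in steps of at most $2^d$. Since $4^{K-1}2^d\le T$ for large $n$, these steps are filled. The resulting interval begins at $O(5^{n/2})$ and reaches $4^KB_{d-1}\ge cB_n$. ∎

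The small values come from a directed cycle with chords.

**LEMMA 10.** *There is a constant $C$ such that, for large $n$, every admissible integer between $\gamma_nn^{3/2}+Cn^{5/4}$ and $2^{n/3}$ is attainable.*

*Proof.* For a directed cycle on $n$ nodes of length $T$, the slacks are coordinates: they are nonnegative and add up to $T$. A chord from the end of a run of consecutive arcs back to its beginning imposes any desired positive upper bound on the total slack of the run.

Put $q=\lceil n/3\rceil$, and bound $q$ single slacks by $1,2,\dots,2^{q-1}$. Take $T=t-1/2$, where $1\le t\le2^q$ is an integer. The polytope is a section of the product of a box and an orthant. Its vertices correspond to the edges of that product that cross height $T$. Counting upward edges minus downward edges at the vertices below $T$, their number is

$$f(t)=\sum_{j=0}^{t-1}\big(n-2s(j)\big),$$

where $s(j)$ is the number of ones in the binary expansion of $j$. The values $f(t)$ are admissible. They rise from $n$ to more than $2^{n/3}$ in steps of at most $n$.

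Among the other arcs choose disjoint runs of lengths $p_1,p_2,\dots$, with total $\bar p\le n/2$. Bound the slack of each run by a number just below $T$. For a run of length $p$, this cuts off the face on which all the slack lies in the run, a simplex with $p$ vertices, and creates $p(n-p)$ vertices. The faces are disjoint, so the count becomes

$$f(t)+\bar p\,(n-2)-2\sum_i\binom{p_i}2.$$

Let $R$ be admissible, with $R_0=\gamma_nn^{3/2}+C_0n^{5/4}\le R\le n^2/3$. Take the least $\bar p$ for which $\bar p(n-2)-R$ is a nonnegative even number $2r$. Then $\bar p\le n/2$ and $2r<\gamma_n^2n$. Write $r$ greedily as a sum of numbers $\binom{p_i}2$. The first remainder is $O(\sqrt r)$, so

$$\sum p_i\le\sqrt{2r}+O(r^{1/4})\le\gamma_n\sqrt n+O(n^{1/4}).$$

This is at most $\bar p$ if $C_0$ is large. Make up the difference with runs of length 1. Thus $f(t)+R$ is attainable, and the choice of $R$ fills the steps of $f$. ∎

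**THEOREM 3.** *There is a constant $C$ such that, for all sufficiently large $n$, every admissible integer $V$ with*

$$\gamma_nn^{3/2}+Cn^{5/4}\le V\le B_n-C5^{n/2}$$

*is the number of trees admitting the optimal assignment in some nondegenerate $n$ by $n$ problem. The lower limit cannot be replaced by $(\gamma_n-\epsilon)n^{3/2}$ for any fixed $\epsilon>0$. The number of admissible integers in $[1,B_n]$ that are not attainable is $\Theta(5^{n/2})$.*

*Proof.* Lemma 10 reaches $2^{n/3}$. Lemmas 4 and 8 cover the range from $E_{n-1}$ to $B_n-E_{n-1}$. Since $B_n$ is even and $E_{n-1}=o(B_n)$, Lemma 9 continues it to $B_n-C5^{n/2}$. There remains the range from $2^{n/3}$ to $E_{n-1}$.

Let $d$ be even, with $n/7\le d\le n-3$, and put $p=n-1-d$. By Lemmas 5 and 8,

$$2pV'+(p+1)L-(p-1)2^d \tag{5}$$

is attainable for all integers $V'$ and $L$ with $E_d\le V'\le B_{d+1}-E_d$ and $0\le L<2p$. The greatest common divisor of $2p$ and $p+1$ is $\eta_n$. So every admissible $V$ has the form (5), with $0\le L<2p$ and some integer $V'$.

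Suppose $4^d/n^2\le V\le4^d/n$. Then $V'$ lies in the required range for large $n$, because $E_d/4^d$ is exponentially small and $B_{d+1}\ge4^d/(2\sqrt d)$. The intervals $[4^d/n^2,4^d/n]$ for consecutive even $d$ overlap. The first begins below $2^{n/3}$, and the last ends above $4^{n-4}/n>E_{n-1}$. This proves the first assertion.

The second is Theorem 1(iii). For the third, the first assertion leaves only $O(5^{n/2})$ exceptions. On the other hand, Theorem 1(ii) excludes every deficiency below $5^{(n-4)/2}$ that is an odd multiple of $\eta_n$. ∎

## 5. REMARKS

The number 5 enters both halves of the argument for the same reason. A gain matrix that is positive only on a matching gives a product of pentagons and segments. Lemmas 2 and 3 show that a deficiency not divisible by a high power of 2 is at least the vertex number of such a product. Lemma 9 shows that, up to a constant factor, this is the only obstacle near the top.

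No attempt has been made to economize on the constants, or on how large $n$ must be in Theorem 3. The attainable integers inside the two margins are not completely determined here. Theorem 2 gives the first deficiency having each of the prescribed powers of 2, and it would be interesting to know which deficiencies follow it. Degenerate problems, where several trees may represent one vertex, are a separate question.
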